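\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{property}{\bf Property}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\allowdisplaybreaks

\begin{document}
\title{Disturbance Compensation of Uncertain Robots: Nonlinear Feedback Laws via Linear Dynamic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic gains are known to replace the knowledge of a disturbance bound in a model-based observer. This paper determines how much more they can replace. The plant is an unknown member of a given countable union of compact families of smooth control-affine systems, with $m$ inputs and noise-free outputs. The target is a smooth ideal law that may depend nonlinearly on the state, the true model, and the present and future disturbance. The controller is linear, has $m+1$ states, and uses gains scheduled in advance. We prove that it can reproduce the law if the law respects scaling and superposition of input--output behavior. For analytic plants these two conditions are also necessary. In particular, if the plants are analytic and nowhere affine in their input--output behavior, and a constant signal is available, then every smooth law determined by that behavior can be reproduced. In the absence of finite escape times, one schedule drives the input error to zero at any predefined rate, for all plants and initial states. Three applications to robots follow. The results are existence theorems: no bound on the gains is given, and impacts are not treated.
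\end{abstract}

\section{Introduction}
A legged robot is pushed, loaded and worn in ways that its designer cannot foresee. With the exact model, the full state and the disturbance in hand, one can often write down a feedback law that compensates for all of this. For an underactuated balancing task, that law may even require the future of the disturbance. None of these data is fully available. The problem behind disturbance estimation is therefore to recover the action of such an ideal law from the measured signals.

Li, Cai, Zuo, Zhu and Ding \cite{li} showed that an observer whose gain grows on a preset schedule recovers the disturbance at a predefined rate, with no known bound on the disturbance or its derivative. They use the exact model, the full state and the contact forces, and they assume bounded motion. Extended high-gain observers recover a feedback-linearizing law for minimum-phase plants \cite{freidovich}. Separation principles \cite{teel,coron,karafyllis} handle general laws by building the law into a nonlinear controller. Universal adaptive stabilizers \cite{martensson} are nonlinear even though their plants are linear. Finite-dimensional internal models face obstructions under general plant uncertainty \cite{bin,zha}.

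A controller that is linear, with gains depending on time alone, has none of these mechanisms. The closest results on what it can still do are due to Miller and coauthors \cite{luo,miller03,miller06}. Their linear periodic controllers probe an unknown \emph{linear} plant from a compact set and estimate the ideal \emph{linear} control signal. For a robot, both the plant and the ideal law are nonlinear, and one would expect a linear controller to fall short.

We show that the nonlinearity of the plant removes this limitation. By perturbing the input slightly and reading derivatives of the response, a linear controller can make the plant multiply two signals. The products obtained in this way generate the nonlinear functions that are needed. The contributions are as follows.

(1) For countable unions of compact families of smooth control-affine plants, we give two conditions under which a law can be reproduced by linear output feedback with $m+1$ states. For analytic families the conditions are necessary and sufficient (Theorem \ref{th:main}). For nowhere affine plants with a constant signal, they only ask that the law be determined by the input--output coefficients of the plant (Corollary \ref{cor:all}).

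(2) When solutions do not escape in finite time, one gain schedule gives any predefined convergence of the input to the ideal law, for every plant in the family and every initial state (Theorem \ref{th:rate}). No relative degree, control direction, minimum-phase property or bounded motion is assumed. In this generality, $m$ states do not suffice.

(3) For floating-base robots with smooth contact forces of linear growth and bounded Lipschitz disturbances, one linear controller gives joint tracking at a predefined rate from joint position errors alone. For analytic accessible robots with measured configuration, a constant signal and a nonconstant input matrix, every smooth model-based law can be reproduced. Finally, a point-foot leg with a flywheel torso can balance with vanishing torque under all moderate pushes from a Denjoy--Carleman class if and only if that class is quasi-analytic.

Several tools are borrowed. Lie brackets are generated by fast oscillations as in \cite{kurzweil}, and the available vector fields are enlarged by saturation as in \cite{jurdjevic}. Using brackets to create functions of an unknown parameter comes from ensemble control \cite{khaneja,agrachev}, and the calculus of shear fields goes back to \cite{andersen}. The principle that one nonlinearity together with linear maps yields universality appears for neural networks in \cite{cheng}, and the use of a robot's body as a computing resource in \cite{hauser}. Here the nonlinearity is unknown, lies behind the plant dynamics, and must be used while the input stays uniformly close to the ideal one.

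Section II formulates the problem. Section III contains the design and the main theorems, Section IV applies them to robots, and Section V concludes.

\section{Preliminaries}
\subsection{Notations}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Smooth means $C^\infty$, and $0^0=1$. The coordinate vector fields of $w\in\R^{m+1}$ are $\partial_{w_j}$. For vector fields $X,Y$ in the variable $w$, we write $X'=\partial X/\partial w$ and $[X,Y]=Y'X-X'Y$. A \emph{rate} is a positive, continuous, nondecreasing function $\gamma$ on $[0,\infty)$.

\subsection{Problem formulation}
Following \cite{li}, a legged robot is modeled by
\begin{equation}\label{eq:robot}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=S^\top\Lambda u+J^\top F_r+d(t).
\end{equation}
Here $S=[\,0\;\;I_m\,]$ selects the actuated joints, $F_r$ is the contact force and $d$ is the disturbance. We have added a constant invertible matrix $\Lambda$ of unknown actuator gains. The two usual properties are assumed whenever \eqref{eq:robot} is used.

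\begin{property}\label{p1}
There are positive constants, depending on the robot, with $k_1I\le M(q)\le k_2I$ and $\|C(q,\dot q)\|\le k_3\|\dot q\|$.
\end{property}
\begin{property}\label{p2}
$\dot M=C+C^\top$.
\end{property}

The analysis covers a larger class of plants. Let $\Theta=\bigcup_{j\ge1}\Theta_j$, where each $\Theta_j$ is a compact metric space and a subspace of $\Theta_{j+1}$. A parameter $\theta\in\Theta$ specifies a plant together with its disturbance. A \emph{situation} is a triple $\xi=(\theta,t,x)$ with $t\ge0$ and $x\in\R^{n(\theta)}$, where $n$ is locally constant on each $\Theta_j$. Continuity in $\theta$ means continuity on each $\Theta_j$. A compact set is always understood to have $\theta$ in a single $\Theta_j$.

\begin{definition}[Regular functions]
A function of $\xi$ is \emph{regular} if it is smooth in $x$, and it and all its $x$-derivatives are continuous in $\xi$ and Lipschitz in $t$ uniformly on each compact set.
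\end{definition}

The family of plants is
\begin{equation}\label{eq:plant}
\dot x=f(\xi,u)=g_0(\xi)+\sum_{i=1}^m u_ig_i(\xi),\qquad y=h(\xi),
\end{equation}
with $m\ge1$, $y\in\R^p$, and regular $g_0,\dots,g_m,h$. It is \emph{analytic} if, near every situation, these functions have extensions that are holomorphic in $(t,x)$ and jointly continuous in $(\theta,t,x)$.

\begin{remark}
This setting requires no known bounds. Model parameters may range over an open subset of a Euclidean space, and countably many model structures are allowed. The set of all bounded Lipschitz disturbances is also allowed. Indeed, those with amplitude and Lipschitz constant at most $j$ form a compact set under locally uniform convergence.
\end{remark}

A \emph{law} is a regular map $\kappa(\xi)\in\R^m$. Since it depends on $\theta$, it may use the true model and the whole disturbance signal. Its \emph{ideal loop} is $\dot x=f(\xi,\kappa(\xi))$, with solutions denoted by $x^\kappa$. The actual controller is
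\begin{equation}\label{eq:ctrl}
\dot w=K_w(t)w+K_y(t)y,\qquad w=(u,z)\in\R^m\times\R .
\end{equation}
Its gains are smooth. They may depend on the family and the law, but not on $\theta$ or on any measurement. The input error is
\[
\tilde u(t)=u(t)-\kappa(\theta,t,x(t)).
\]

\begin{definition}[Realizable laws]\label{def:real}
A law $\kappa$ is \emph{realizable} if the following holds. Let $\delta>0$, and let $\Omega$ be a compact set of initial data $(\theta,x,w)$ at a time $t_1$ from which the ideal loop has solutions on $[t_1,t_2]$. Then there are gains, vanishing near $t_1$ and $t_2$, such that all solutions of \eqref{eq:plant}--\eqref{eq:ctrl} from $\Omega$ exist on $[t_1,t_2]$ and satisfy
\begin{equation}\label{eq:real}
\begin{aligned}
\|x(t)-x^\kappa(t)\|&\le\delta, && t_1\le t\le t_2,\\
\|\tilde u(t)\|&\le\|\tilde u(t_1)\|+\delta, && t_1\le t\le t_2,\\
\|\tilde u(t)\|&\le\delta, && t_1+\delta\le t\le t_2.
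\end{aligned}
\end{equation}
\end{definition}

Thus the input itself, and not only its average, approaches the law arbitrarily fast and with arbitrarily small overshoot. The next assumption is needed only on the infinite horizon.

\begin{ass}\label{as:complete}
No solution escapes in finite forward time, either in the ideal loop or in \eqref{eq:plant}--\eqref{eq:ctrl} with any smooth gains.
\end{ass}

\textbf{Objective}: Determine the realizable laws. For each of them and each rate $\gamma$, find one gain schedule such that
\begin{equation}\label{eq:objective}
\|\tilde u(t)\|\le c/\gamma(t),\qquad t\ge0,
\end{equation}
for every plant and initial state, where $c$ may depend on $(\theta,x(0),w(0))$.

\section{Controller Design and Convergence Analysis}
We first identify the functions of $\xi$ that the controller can compute with the help of the plant. We then characterize the realizable laws and prove \eqref{eq:objective}.

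\subsection{Dynamic Gain Design}
If $a$ and $\partial_ta$ are both regular, put
\[
L_0a=\partial_ta+(\partial_xa)g_0,\qquad L_ia=(\partial_xa)g_i\quad(1\le i\le m).
\]
These functions are regular.

A \emph{field} is a map $V(\xi,w)\in\R^{m+1}$ that is polynomial in $w$ with regular coefficients. It defines the loop
\begin{equation}\label{eq:loop}
\dot x=f(\xi,u),\qquad \dot w=V(\xi,w).
\end{equation}
A \emph{module} is a set of fields closed under addition and under multiplication by smooth functions of $t$. The controllers \eqref{eq:ctrl} form a module $\V_{\rm lin}$.

A field $V$ is \emph{approximable} by a module $\V$ if the following holds. Whenever the solutions of \eqref{eq:loop} from a compact set of data at $t_1$ exist on $[t_1,t_2]$, and $\delta>0$, some field in $\V$ has solutions from the same data that exist on $[t_1,t_2]$ and have $(x,u)$ uniformly within $\delta$ of those of $V$. Nothing is required of $z$. This relation is transitive.

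\begin{lemma}\label{lem:ext}
Let $\V$ be a module, $U\in\V$, and $c(t)$ smooth. The following fields are approximable by $\V$.
\begin{enumerate}
\item[(i)] Every field that is, on each compact set, a uniform limit of elements of $\V$.
\item[(ii)] $U+c[X,Y]$, where $X,Y\in\V$.
\item[(iii)] $U+c\,(L_0\psi+\sum_iu_iL_i\psi)\,\partial_z$, where $\psi(\xi,u)\partial_z\in\V$ and the coefficients of $\psi$ have regular $t$-derivatives.
\end{enumerate}
\end{lemma}

\proofnow
Put $\zeta=(x,w)$ and write the loop to be approximated as $\dot\zeta=P(\theta,t,\zeta)$. Its solutions from the given data, with their closed unit neighborhoods, fill a compact set. Suppose that solutions $\zeta_N$ of other loops satisfy
\begin{equation}\label{eq:gron}
\zeta_N(t)=\zeta(t_1)+\int_{t_1}^tP(\theta,s,\zeta_N(s))\,ds+r_N(t),
\end{equation}
where $r_N\to0$ uniformly as long as $\|\zeta_N-\zeta\|\le1$. By Gronwall's inequality, $\zeta_N$ then exists on $[t_1,t_2]$ for large $N$ and tends to $\zeta$, uniformly in time and in the data. This proves (i).

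Next let $\varrho$ be continuous and periodic with mean zero, and let $Q(t,\zeta)$ be bounded and Lipschitz. Integration by parts gives
\begin{equation}\label{eq:avg}
\int_{t_1}^t\varrho(Ns)Q(s,\zeta_N(s))\,ds=O\Big(\frac{1+\sup\|\dot\zeta_N\|}{N}\Big).
\end{equation}

For (ii), absorb $c$ into $X$. Use the field $U+\dot\alpha X+\dot\beta Y\in\V$, where
\[
\alpha=\sqrt{2/N}\,\sin Nt,\qquad\beta=-\sqrt{2/N}\,\cos Nt .
\]
While $\|\zeta_N-\zeta\|\le1$, we have $\dot x_N=O(1)$ and $\dot w_N=O(\sqrt N)$. Since $X$ and $Y$ are Lipschitz in $t$, almost everywhere
\begin{align*}
\frac{d}{dt}(w_N-\alpha X-\beta Y)={}&U-\alpha\dot\beta X'Y-\beta\dot\alpha Y'X\\
&-\alpha\dot\alpha X'X-\beta\dot\beta Y'Y\\
&+O(N^{-1/2}).
\end{align*}
Here $\alpha\dot\beta=1-\cos2Nt$, $\beta\dot\alpha=-1-\cos2Nt$, and $\alpha\dot\alpha=-\beta\dot\beta=\sin2Nt$. The nonoscillating part is $U+[X,Y]$. By \eqref{eq:avg}, the remaining terms integrate to $O(N^{-1/2})$. Also $\alpha X+\beta Y=O(N^{-1/2})$, so \eqref{eq:gron} holds.

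For (iii), write the target as $U+Z$. Take smooth $1$-periodic functions of mean one, supported in $(0,\frac12)+\mathbb Z$ and $(\frac12,1)+\mathbb Z$ respectively. Let $\varrho_1(t)$ and $\varrho_2(t)$ be their values at $N(t-t_1)/(t_2-t_1)$. By \eqref{eq:gron} and \eqref{eq:avg}, after an affine change of time, the solutions for $\varrho_1U+\varrho_2Z$ converge to those for $U+Z$.

On the second half of each period, $u$ is constant and $z$ does not affect $(x,u)$. There
\[
\dot z=c\varrho_2\,\frac{d}{dt}\psi(\xi(t),u),
\]
and $c\varrho_2$ vanishes at both ends. Integration by parts shows that the field
\[
\varrho_1U-\frac{d(c\varrho_2)}{dt}\,\psi\,\partial_z\in\V
\]
gives the same increment of $z$ over that half period. By induction over the periods, it gives exactly the same $(x,u)$ on $[t_1,t_2]$.
\eproof

Part (iii) is the device by which disturbance observers, including that of \cite{li}, avoid measuring acceleration. Freezing $u$ allows it to be repeated.

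By Zorn's lemma, there is a maximal module $\V\supset\V_{\rm lin}$ all of whose elements are approximable by $\V_{\rm lin}$. Fix it from now on. Each part of Lemma \ref{lem:ext}, with $X,Y,\psi$ fixed and $U,c$ varying, describes a module containing $\V$. By transitivity and maximality, that module equals $\V$. Hence $\V$ is closed under the three operations.

For $k\ge0$ define the linear space
\[
\mathcal R_k=\{a\text{ regular}:\ a\,w_i^k\,\partial_{w_j}\in\V\text{ for all }i\ne j\}.
\]

\begin{lemma}\label{lem:alg}
The spaces $\mathcal R_k$ have the following properties.
\begin{enumerate}
\item[(i)] $\mathcal R_0$ contains the components of $h$, and $\mathcal R_1$ contains the smooth functions of $t$.
\item[(ii)] If $a\in\mathcal R_k$ and $\partial_ta$ is regular, then $L_0a\in\mathcal R_k$ and $L_ia\in\mathcal R_{k+1}$ for $1\le i\le m$.
\item[(iii)] $\mathcal R_k\mathcal R_0\subset\mathcal R_{k-1}$ for $k\ge1$, and $\mathcal R_1\mathcal R_1\subset\mathcal R_1$.
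\item[(iv)] A regular function that is, on each compact set, a uniform limit of elements of $\mathcal R_0$ belongs to $\mathcal R_0$.
\end{enumerate}
\end{lemma}

\proofnow
Part (i) follows from $\V_{\rm lin}\subset\V$, and (iv) from closure under limits.

We claim that $V\in\V$ implies $T^{-1}V(\xi,Tw)\in\V$ for every constant matrix with $\det T>0$. Consider the fields of degree at most that of $V$ whose coefficients lie in the real span of the coefficients of $V$. They form a finite-dimensional representation of $GL(m+1,\R)$. The Lie algebra acts by brackets with linear fields in $w$, and these belong to $\V$. The intersection of the representation with $\V$ is therefore invariant under the Lie algebra, and hence under the identity component of the group. This proves the claim.

Taking signed permutations for $T$ shows that one pair $i\ne j$ suffices in the definition of $\mathcal R_k$. Positive scalings of $u_1,\dots,u_m$ and polynomial interpolation show that, if $\psi(\xi,u)\partial_z\in\V$, then each of its monomial terms is in $\V$.

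For (ii), apply Lemma \ref{lem:ext}(iii) to $\psi=au_i^k$. This gives
\[
\Big(L_0a+\sum_{j=1}^mu_jL_ja\Big)u_i^k\,\partial_z\in\V .
\]
Now extract the monomials $u_i^k$ and $u_i^{k+1}$.

Part (iii) follows from the identities
\begin{align*}
[\,b\,\partial_{u_1},\ au_1^k\partial_z]&=k\,ab\,u_1^{k-1}\partial_z,\\
\big[[\,au_1\partial_z,\ z\partial_{u_1}],\ bu_1\partial_z\big]&=2ab\,u_1\partial_z .
\end{align*}
In the first, $a\in\mathcal R_k$ and $b\in\mathcal R_0$. In the second, $a,b\in\mathcal R_1$.
\eproof

The case $k\ge2$ of (iii) is where the plant multiplies. If $a\in\mathcal R_2$ and $b_1,b_2\in\mathcal R_0$, then $ab_1b_2\in\mathcal R_0$.

\begin{lemma}\label{lem:track}
A law whose components lie in $\mathcal R_0$ is realizable.
\end{lemma}

\proofnow
For $k>0$, the field given by $\dot u=k(\kappa-u)$, $\dot z=0$ belongs to $\V$. Consider its solutions while $\|x-x^\kappa\|\le1$ and $\|\tilde u\|\le\|\tilde u(t_1)\|+1$. Then $t\mapsto\kappa(\xi(t))$ has a Lipschitz constant $c$ independent of $k$ and of the data in $\Omega$. From $\dot{\tilde u}=-k\tilde u-\frac{d}{dt}\kappa$ we obtain
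\[
\|\tilde u(t)\|\le e^{-k(t-t_1)}\|\tilde u(t_1)\|+c/k .
\]
Thus $\int\|\tilde u\|\,dt=O(1/k)$, and Gronwall's inequality gives $x-x^\kappa=O(1/k)$. For large $k$, neither provisional bound is reached, and \eqref{eq:real} holds with $\delta/2$.

Fix such a $k$ and approximate the field by an element of $\V_{\rm lin}$. Since $\kappa$ is uniformly continuous on compact sets, this changes $x$ and $\tilde u$ as little as desired. By \eqref{eq:gron}, the same is true of cutting off the resulting gains on sufficiently short intervals at $t_1$ and $t_2$.
\eproof

\subsection{Realizability and Convergence Analysis}
Define the \emph{input--output coefficients}, or simply \emph{coefficients}, of the family recursively. The components of $h$ are coefficients of degree $0$. If $a$ is a coefficient of degree $k$ and $\partial_ta$ is regular, then $L_0a$ is one of degree $k$, and $L_1a,\dots,L_ma$ are coefficients of degree $k+1$. A function that arises with several degrees is counted with each. By Lemma \ref{lem:alg}, coefficients of degree $k$ lie in $\mathcal R_k$.

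A situation is \emph{affine} if all coefficients of degree at least $2$ vanish there. Situations with the same $t$ are \emph{simultaneous}. Consider two conditions on a law.

\smallskip
\noindent\textbf{(H) Scaling.} If $\xi,\bar\xi$ are simultaneous, $\lambda\in\R$, and
\begin{equation}\label{eq:H}
\lambda^{\deg a}\,a(\bar\xi)=\lambda\,a(\xi)\quad\text{for every coefficient }a,
\end{equation}
then $\kappa(\bar\xi)=\lambda\kappa(\xi)$.

\smallskip
\noindent\textbf{(S) Superposition.} Let $E$ be a compact set of simultaneous affine situations on which every coefficient of degree $1$ is constant. If a finite signed measure $\nu$ on $E$ satisfies $\int a\,d\nu=0$ for every coefficient of degree $0$, then $\int\kappa\,d\nu=0$.
\smallskip

For an analytic family, these conditions are explained by the Chen--Fliess expansion \cite{fliess}, \cite[Sec.~3.1]{isidori}, with time treated as a state. The output from a situation $\xi$ at time $t_1$ is
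\begin{equation}\label{eq:fliess}
y(t)=\sum_\eta a_\eta(\xi)\,I_\eta[u](t).
\end{equation}
The sum runs over the words $\eta$ in the letters $0,\dots,m$, and $a_\eta$ is the corresponding iterated derivative of $h$. The iterated integral $I_\eta[u]$ is homogeneous of degree $\deg a_\eta$ in $u$, and is linear when this degree is $1$. For words of length $l$ and inputs bounded by $R\ge1$,
\[
\|a_\eta\|\le c^{\,l+1}l!,\qquad |I_\eta[u](t)|\le R^l(t-t_1)^l/l!.
\]
By Cauchy's estimates, $c$ is uniform on compact sets. The expansion holds on a time interval that depends only on $R$ and on the compact set.

So \eqref{eq:H} says that $\bar\xi$ maps $\lambda u$ to $\lambda y$ whenever $\xi$ maps $u$ to $y$. Condition (S) concerns plants that share one linear input--output operator and differ in their free responses.

\begin{theorem}\label{th:main}
For the family \eqref{eq:plant}, every law that satisfies (H) and (S) is realizable by the linear controller \eqref{eq:ctrl}. If the family is analytic, a law is realizable if and only if it satisfies (H) and (S).
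\end{theorem}

\proofnow
\emph{Sufficiency.} Let $\mathcal A$ be the algebra generated by $1$, $t$ and all products $ab_1\cdots b_{k-1}$, where $a$ is a coefficient of degree $k\ge1$ and the $b_i$ are coefficients of degree $0$. Let $\mathcal W$ be the $\mathcal A$-module generated by the coefficients of degree $0$. Lemma \ref{lem:alg} gives $\mathcal A\subset\mathcal R_1$ and $\mathcal W\subset\mathcal R_0$. By Lemmas \ref{lem:alg}(iv) and \ref{lem:track}, it suffices to approximate each component of $\kappa$ by $\mathcal W$, uniformly on an arbitrary compact set of situations.

We use the Stone--Weierstrass theorem for modules \cite{nachbin}. On a compact space, let $\mathcal A$ be an algebra of real continuous functions containing $1$, and let $\mathcal W$ be a linear space of real continuous functions with $\mathcal A\mathcal W\subset\mathcal W$. The theorem states that a continuous function is a uniform limit from $\mathcal W$ if it is such a limit on every maximal set on which all elements of $\mathcal A$ are constant.

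Fix such a set $E$. Its points are simultaneous and have the same coefficients of degree $1$. Let $E_0\subset E$ be the set where all coefficients of degree $0$ vanish. Condition (H) with $\lambda=0$ gives $\kappa=0$ on $E_0$.

\emph{Case 1: some $\xi\in E\setminus E_0$ is not affine.} Choose coefficients $a$ of degree $k\ge2$ and $b$ of degree $0$ with $a(\xi)b(\xi)\ne0$. Let $\bar\xi\in E$. Since $ab^{k-1}$ is a nonzero constant on $E$, the number $\lambda=b(\bar\xi)/b(\xi)$ is nonzero.

If $\varphi$ is a coefficient of degree $l\ge1$, then $\varphi b^{l-1}$ is constant on $E$, so $\lambda^{l-1}\varphi(\bar\xi)=\varphi(\xi)$. If $\varphi$ has degree $0$, then
\[
\varphi/b=(ab^{k-2}\varphi)/(ab^{k-1})
\]
is constant on $E$, so $\varphi(\bar\xi)=\lambda\varphi(\xi)$. Hence \eqref{eq:H} holds, and (H) gives
\[
\kappa(\bar\xi)=\frac{\kappa(\xi)}{b(\xi)}\,b(\bar\xi)\qquad\text{for all }\bar\xi\in E .
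\]
Each component of $\kappa$ therefore agrees on $E$ with an element of $\mathcal W$.

\emph{Case 2: every point of $E\setminus E_0$ is affine.} Let $E_1$ be the compact set of affine points of $E$. Both $\kappa$ and the coefficients of degree $0$ vanish on $E\setminus E_1$. If a signed measure $\nu$ on $E$ annihilates $\mathcal W$, then (S), applied to its restriction to $E_1$, gives $\int_E\kappa\,d\nu=0$. By the Hahn--Banach and Riesz theorems, each component of $\kappa$ is a uniform limit from $\mathcal W$ on $E$.

\emph{Necessity.} Let the family be analytic and $\kappa$ realizable. Take a compact set of situations at time $t_1$, with $w(t_1)=0$. Apply Definition \ref{def:real} with $t_2=t_1+2\delta$ and $\delta$ small. Denote the closed-loop signals from $\xi$ by $w_\xi$, $u_\xi$ and $y_\xi$. By \eqref{eq:real}, the inputs are bounded independently of $\delta$, and
\begin{equation}\label{eq:lim}
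u_\xi(t_2)\to\kappa(\xi)\quad\text{uniformly in }\xi\text{ as }\delta\to0 .
\end{equation}
For small $\delta$, the expansion \eqref{eq:fliess} therefore applies on $[t_1,t_2]$ to these inputs and to any fixed multiple of them.

For (H), use the set $\{\xi,\bar\xi\}$. By \eqref{eq:H} and \eqref{eq:fliess}, the input $\lambda u_\xi$ produces the output $\lambda y_\xi$ from $\bar\xi$. Linearity of \eqref{eq:ctrl} and uniqueness of solutions give $w_{\bar\xi}=\lambda w_\xi$. Now \eqref{eq:lim} yields $\kappa(\bar\xi)=\lambda\kappa(\xi)$.

For (S), use the set $E$. Let $w_\nu,u_\nu,y_\nu$ be the integrals of the signals against $\nu$. They satisfy \eqref{eq:ctrl} with $w_\nu(t_1)=0$. In the integral of \eqref{eq:fliess}, only the terms of degree $1$ survive, so
\[
y_\nu=\sum_{\deg a_\eta=1}a_\eta I_\eta[u_\nu],\qquad\|y_\nu(t)\|\le c\sup_{t_1\le s\le t}\|u_\nu(s)\| .
\]
Gronwall's inequality gives $w_\nu=0$, and \eqref{eq:lim} yields $\int\kappa\,d\nu=0$.
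\eproof

\begin{corollary}\label{cor:all}
Suppose that no situation is affine and that one component of $y$ is the constant $1$. Then a law is realizable whenever it takes equal values at any two simultaneous situations with equal coefficients.
\end{corollary}

\proofnow
Condition (S) is vacuous. The constant is a coefficient of degree $0$, so \eqref{eq:H} forces $\lambda=1$.
\eproof

\begin{remark}
The constant component merely adds a preset signal to \eqref{eq:ctrl}. In an analytic family, two situations with equal coefficients give equal outputs for short times, by \eqref{eq:fliess}. Any deterministic causal output feedback with unique closed-loop solutions then applies the same input to both. The argument for \eqref{eq:lim} shows that it cannot achieve \eqref{eq:real} unless the law agrees at the two situations. For analytic families as in Corollary \ref{cor:all}, nonlinear, adaptive and infinite-dimensional controllers thus realize no more laws than \eqref{eq:ctrl}.
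\end{remark}

We now pass to the infinite horizon and to all plants at once.

\begin{theorem}\label{th:rate}
Let $\kappa$ be realizable, let Assumption \ref{as:complete} hold, and let $\varepsilon(\xi)>0$ be any continuous function. There is one pair of smooth gains on $[0,\infty)$ such that every solution of \eqref{eq:plant}--\eqref{eq:ctrl}, for every $\theta\in\Theta$, satisfies
\begin{equation}\label{eq:fine}
\|\tilde u(t)\|+|z(t)|\le\varepsilon(\theta,t,x(t))\qquad\text{for all }t\ge T .
\end{equation}
The finite time $T$ can be chosen uniformly on compact sets of initial data. In particular, $\varepsilon=1/\gamma(t)$ achieves \eqref{eq:objective} for any rate $\gamma$.
\end{theorem}

\proofnow
Let $\Omega_j$ be the set of initial data with $\theta\in\Theta_j$ and $\|(x(0),w(0))\|\le j$. Suppose that the gains have been chosen on $[0,j-1]$. By Assumption \ref{as:complete} and continuous dependence, they carry $\Omega_j$ to a compact set $\Omega_j^+$ at time $j-1$. This set may be large, but it is known before the next gains are chosen.

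The ideal solutions from $\Omega_j^+$ exist on $[j-1,j]$. With their closed unit neighborhoods they fill a compact set, on which $\varepsilon$ has a minimum $\varepsilon_j>0$. Choose $\delta<\min\{1,\varepsilon_j/8\}$ so small that
\[
\varepsilon(\theta,t,x)\ge\tfrac12\,\varepsilon(\theta,j-1,x^\kappa(j-1))
\]
whenever $t\in[j-1,j-1+\delta]$ and $\|x-x^\kappa(t)\|\le\delta$. This is possible by uniform continuity. On $[j-1,j]$, use the gains that Definition \ref{def:real} provides for $\Omega_j^+$ and $\delta$. The pieces join smoothly, because they vanish near the integers.

For data in $\Omega_j$, we have $\|\tilde u\|\le\varepsilon/8$ on $[j-1+\delta,j]$. For data in $\Omega_{j-1}$, the preceding stage gives the same bound at time $j-1$. On $[j-1,j-1+\delta]$, these data therefore satisfy
\[
\|\tilde u(t)\|\le\tfrac18\varepsilon(\xi(j-1))+\delta\le\tfrac38\varepsilon(\xi(t)).
\]
Hence data in $\Omega_j$ satisfy $\|\tilde u\|\le\varepsilon/2$ for all $t\ge j$.

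Finally, $|z|/\varepsilon$ has a bound $Z_j>0$ on $[j-1,j]$ for data in $\Omega_j$. Take a smooth $s(t)>0$ with $s\le1/(2Z_j)$ on each $[j-1,j]$, and use $s(t)z$ as the new coordinate $z$. This preserves the form \eqref{eq:ctrl} and gives \eqref{eq:fine}. Since $\gamma\|\tilde u\|$ is bounded on $[0,T]$, \eqref{eq:objective} follows.
\eproof

\begin{remark}
The dependence of $\varepsilon$ on $x$ gives a global separation principle. Consider one time-invariant plant that satisfies the hypotheses of Corollary \ref{cor:all} and whose coefficients separate states. Let a smooth law $\kappa(x)$ make the origin globally asymptotically stable, and let Assumption \ref{as:complete} hold. There is a smooth proper Lyapunov function $W$ with $\dot W\le-Q(x)$ in the ideal loop, where $Q$ is continuous and positive definite \cite[Thm.~4.17]{khalil}. Choose $\varepsilon=e^{-t}/(1+\sum_{i=1}^m|L_iW|)$. Then eventually $\dot W\le-Q+e^{-t}$. So $W$ converges and $Q$ is integrable, which forces $x\to0$ from every initial state.
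\end{remark}

\begin{remark}
The extra state $z$ cannot be removed in general. Let $y\in\R^m$ obey $\dddot y=0$, and let $\kappa=\dot y$. Both theorems apply. Suppose that $\dot u=K_wu+K_yy$ achieved \eqref{eq:objective} with $\gamma=e^t$. For $u(0)=0$, linearity gives $u=W_0y+W_1\dot y+W_2\ddot y$, where
\[
\dot W_1=K_wW_1-W_0,\qquad\dot W_2=K_wW_2-W_1 .
\]
The transition matrix of the plant has a polynomial inverse, so $W_0,W_2\to0$ and $W_1\to I$. Then $W_1^{-1}W_2\to0$, while its derivative $W_1^{-1}W_0W_1^{-1}W_2-I$ tends to $-I$. This is a contradiction.
\end{remark}

\section{Results for Legged Robots}
This section proves three consequences of the theory. The first two concern a family of robots \eqref{eq:robot} with $x=(q,\dot q)$. We assume that $M$, $C$, $\Lambda$ and the total force $\Phi=J^\top F_r+d-G$ are regular, and that
\begin{equation}\label{eq:growth}
\|\Phi\|\le c_\theta(1+\|q\|+\|\dot q\|).
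\end{equation}
This covers smooth compliant contacts of linear growth and all bounded Lipschitz disturbances. By Properties \ref{p1}--\ref{p2}, the function
\[
W=1+\|q\|^2+\dot q^\top M\dot q+\|w\|^2
\]
satisfies $\dot W\le cW$ on bounded time intervals under any controller \eqref{eq:ctrl}, for the outputs used below. These closed loops therefore have no finite escape time.

\subsection{Joint Tracking Under Lipschitz Disturbances}
Let $r(t)$ be a joint reference, possibly depending on $\theta$, with $r,\dot r,\ddot r$ regular. Only $y=Sq-r$ is measured.

\begin{theorem}\label{th:joint}
For such a family and any rate $\gamma$, there is one controller \eqref{eq:ctrl} such that every robot, from every initial state, satisfies
\[
\|y\|+\|\dot y\|+\|\ddot y\|+\|u-u_{\rm c}\|\le c/\gamma(t).
\]
Here $u_{\rm c}(\xi)$ is the exact compensating input, which gives $\ddot y=0$, and $c$ depends on the initial data.
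\end{theorem}

\proofnow
We have $\ddot y=a+Bu$, where
\[
a=SM^{-1}(\Phi-C\dot q)-\ddot r,\qquad B=SM^{-1}S^\top\Lambda .
\]
The entries of $y$, $\dot y=L_0y$ and $a=L_0^2y$ are coefficients of degree $0$. The entries of $B$ are coefficients of degree $1$. For each robot, $B^{-1}$ is bounded by Property \ref{p1}.

Take a smooth nonzero $\beta\ge0$ supported in $(0,1)$, and set $\rho(t)=\int_0^1\beta(s)/\gamma(t+s)\,ds$. Then $\rho$ is smooth and positive, and $\rho,\dot\rho,\ddot\rho=O(1/\gamma)$. Put $e=y/\rho$ and
\[
\kappa=B^{-1}\big(-a+2(\dot\rho-\rho)\dot e+(\ddot\rho-\rho)e\big).
\]
This law is linear in coefficients of degree $0$, with weights that depend only on $t$ and $B$. It therefore satisfies (H) and (S). Substitution gives
\begin{equation}\label{eq:e}
\ddot e+2\dot e+e=B\tilde u/\rho .
\end{equation}

In the ideal loop $\tilde u=0$, so $S\dot q$ and $S\ddot q$ are bounded on bounded time intervals. Let $v=\dot q-S^\top S\dot q$, so that $Sv=0$. On such intervals, Properties \ref{p1}--\ref{p2} and \eqref{eq:growth} give
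\begin{align*}
\frac{d}{dt}(v^\top Mv)&=2v^\top(\Phi-MS^\top S\ddot q-CS^\top S\dot q)\\
&\le c\,(1+\|q\|^2+\|v\|^2).
\end{align*}
Gronwall's inequality for $1+\|q\|^2+v^\top Mv$ excludes finite escape. Thus Assumption \ref{as:complete} holds.

Apply Theorems \ref{th:main} and \ref{th:rate} with $\varepsilon=\rho/(1+\|B\|)$. By \eqref{eq:e}, the signals $e,\dot e,\ddot e$ are bounded, so $y,\dot y,\ddot y=O(1/\gamma)$. Finally, $u-u_{\rm c}=B^{-1}\ddot y$.
\eproof

The controller measures no velocity, contact force or base coordinate, and it tolerates reversed or interchanged actuators. The theorem does not assert that the floating base stays balanced. That requires a law for the whole body.

\subsection{Whole-Body Laws}
Call a robot \emph{accessible} if, from every $(t,x)$, the pairs $(t',x')$ reachable within any given positive time, by piecewise constant inputs with $\|u\|\le1$, form a set with nonempty interior.

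\begin{theorem}
Let the family of robots be analytic, with $y=(q,1)$. Suppose that every robot is accessible and has nonconstant $M^{-1}(q)S^\top$. Let $\kappa$ be any law that depends on $\theta$ only through the equations of motion, meaning that $f(\theta,\cdot)=f(\bar\theta,\cdot)$ implies $\kappa(\theta,\cdot)=\kappa(\bar\theta,\cdot)$. Then $\kappa$ is realizable. If its ideal loop has no finite escape time, then for each rate one controller \eqref{eq:ctrl} achieves \eqref{eq:objective} for the whole family.
\end{theorem}

\proofnow
The entries of $B(q)=M^{-1}S^\top\Lambda$ are coefficients of degree $1$. Suppose that a situation were affine. The expansion \eqref{eq:fliess}, applied to the function $B$, would show that $B(q(t))$ is independent of the input for short times. By accessibility, $B$ would be constant on an open set, and hence everywhere. So no situation is affine.

Now take two simultaneous situations with equal coefficients. By \eqref{eq:fliess}, they give the same $q(\cdot)$, and hence the same $x(\cdot)$, for short times and all inputs with $\|u\|\le1$. At any point reached in this way, switch to an arbitrary constant input and take the right derivative. This shows that $g_0,\dots,g_m$ agree at that point for the two plants. They therefore agree on an open set, and by analyticity everywhere. Thus $\kappa$ takes equal values at the two situations. Corollary \ref{cor:all} and Theorem \ref{th:rate} complete the proof.
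\eproof

The equations of motion contain the disturbance at all times, so this theorem includes laws that use its future. The last example needs such a law.

\subsection{Balancing With Vanishing Torque}
A leg on a point foot, carrying a flywheel torso, obeys
\begin{equation}\label{eq:leg}
\ddot q_1=\omega^2(\sin q_1+d(t))-b_1u,\qquad\ddot q_2=b_2u .
\end{equation}
The output is $y=(q_1,q_2)$. The constants $\omega>0$ and $b_1,b_2\ne0$ are unknown. We say that the leg \emph{balances with vanishing torque} if $u\to0$ and $\limsup|q_1|<\pi/3$.

Fix a positive log-convex sequence $(A_k)$ with $A_0=1$. Let $\mathcal D$ be the set of smooth $d:\R\to[-\frac12,\frac12]$ such that $\sup|d^{(k)}|\le R^kA_k$ for all $k\ge1$ and some unknown $R$. The class is called quasi-analytic if
\begin{equation}\label{eq:DC}
\sum_{k\ge1}A_{k-1}/A_k=\infty .
\end{equation}
We use the Denjoy--Carleman theorem \cite[Thms.~19.7, 19.10, 19.11]{rudin}. Under \eqref{eq:DC}, two members of $\mathcal D$ with the same Taylor series at one point coincide. If \eqref{eq:DC} fails, $\mathcal D$ contains a nonzero $\beta\ge0$ supported in $(0,1)$. For example, $A_k=k!$ satisfies \eqref{eq:DC}, and $\mathcal D$ then contains every band-limited signal of amplitude at most $\frac12$.

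\begin{theorem}
If \eqref{eq:DC} holds, one linear controller \eqref{eq:ctrl} with two states balances \eqref{eq:leg} with vanishing torque, for all parameters, all $d\in\mathcal D$ and all initial states. Moreover, $u$ and $\dot q_2$ tend to zero exponentially. For any rate $\gamma$, a linear controller with three states does the same and also provides an estimate with $\hat d-d=O(1/\gamma)$.

If \eqref{eq:DC} fails, no deterministic causal controller balances the leg with vanishing torque for all $d\in\mathcal D$, even if it knows the parameters, the state and the past of $d$.
\end{theorem}

\proofnow
\emph{The torque-free motion.} Let $\Theta_j$ be given by $\omega,|b_1|,|b_2|\in[1/j,j]$ and $R\le j$. It is compact under locally uniform convergence of all derivatives of $d$. Put $k_\omega(t)=\frac\omega2e^{-\omega|t|}$. The map
\begin{equation}\label{eq:fix}
\phi\mapsto k_\omega*(\phi-\sin\phi-d)
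\end{equation}
preserves the continuous functions on $\R$ with $|\phi|\le\pi/6$. On them it is a contraction with constant $1-\cos(\pi/6)$. Its fixed point $\phi$ solves $\ddot\phi=\omega^2(\sin\phi+d)$ and is odd in $d$. The iterates from zero are continuous in $(\theta,t)$ and converge uniformly. Hence $\phi$ and $\dot\phi=\dot k_\omega*(\phi-\sin\phi-d)$ are continuous in $(\theta,t)$ and bounded in $t$. By the differential equation, all derivatives of $\phi$ are regular.

\emph{The ideal law.} Define
\[
\ell=\dot q_1+\frac{b_1}{b_2}\dot q_2-\dot\phi,\qquad s=q_1-\phi+\tfrac12\tanh\ell .
\]
Then $\dot\ell=\omega^2(\sin q_1-\sin\phi)$ does not involve $u$. There is thus a unique law $\kappa$ with
\begin{equation}\label{eq:s}
\ddot s+2\dot s+s=-b_1(u-\kappa),
\end{equation}
and it is odd in $(d,x)$. In the ideal loop, $s$, $\dot s$ and $\dot\ell$ are bounded, which excludes finite escape. Since \eqref{eq:leg} is globally Lipschitz, Assumption \ref{as:complete} holds.

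\emph{Realizability under \eqref{eq:DC}.} The functions $L_1L_0q_1=-b_1$ and $L_1L_0q_2=b_2$ are coefficients of degree $1$. For $k\ge1$,
\[
a_k=(L_1L_0)^kL_0^2q_1=\omega^2(-b_1)^k\sin^{(k)}(q_1)
\]
is a coefficient of degree $k$. Since $a_2$ and $a_3$ have no common zero, (S) is vacuous.

Assume \eqref{eq:H} with $\lambda\ne0$. Then $\bar b_1=b_1$ and $\bar b_2=b_2$. We have $a_{k+2}=-b_1^2a_k$, and one of $a_1(\xi),a_2(\xi)$ is nonzero, so $\lambda^2=1$. The identity $a_1^2/b_1^2+a_2^2/b_1^4=\omega^4$ then gives $\bar\omega=\omega$.

The coefficients of degree $0$ are the derivatives of the free motion. They show that $\bar x=\lambda x$. Through the relation $d=\ddot q_1/\omega^2-\sin q_1$ for $u=0$, they also show that $\bar d$ and $\lambda d$ have the same Taylor series at $t$. These two conclusions hold for $\lambda=0$ as well. By \eqref{eq:DC}, $\bar d=\lambda d$. Oddness of $\kappa$ now gives (H).

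\emph{Convergence.} Apply Theorems \ref{th:main} and \ref{th:rate} with $\varepsilon=e^{-t}$. By \eqref{eq:s}, the signals $s,\dot s,\ddot s$ decay exponentially. Since $\pi/6+\frac12<\pi/3$, almost everywhere
\[
\frac{d}{dt}|\ell|\le-\frac{\omega^2}{4}\tanh|\ell|+\omega^2|s| .
\]
So $\ell$ is bounded, and therefore decays exponentially. The same follows in turn for $q_1-\phi$, $\dot\ell$, $\dot q_1-\dot\phi$, $\ddot\ell$ and $\ddot q_1-\ddot\phi$. It then follows for $\dot q_2$ and for $b_1u=\dot\ell-(\ddot q_1-\ddot\phi)$. Also $\limsup|q_1|\le\pi/6$.

For the estimate, add a fictitious input $\hat d$ with zero input field, and assign it the law $d(t)$. This adds only zero coefficients. The extended law is still odd, so the same argument applies with $\varepsilon=\min\{e^{-t},1/\gamma\}$.

\emph{Impossibility when \eqref{eq:DC} fails.} We first show that balancing with vanishing torque forces $\Delta=q_1-\phi\to0$. For $t\ge T$ with $T$ large, $\Delta$ is bounded and $\ddot\Delta=\omega^2\chi(t)\Delta-b_1u$ with $\chi\ge\frac12$. The maximum principle gives
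\[
|\Delta(t)|\le|\Delta(T)|e^{-\omega(t-T)/\sqrt2}+\frac{2|b_1|}{\omega^2}\sup_{\tau\ge T}|u(\tau)| ,
\]
and the claim follows.

Fix the parameters and the initial state. Let $d=\sum_{j\ge1}\sigma_j\beta(t-j)\in\mathcal D$, with independent uniform signs $\sigma_j$. By causality, $q_1(j)$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Let $D$ be the change in $\phi$ when $\sigma_j$ goes from $+1$ to $-1$, with the other signs fixed. By \eqref{eq:fix},
\[
D=k_\omega*\big(\chi_1D+2\beta(\cdot-j)\big),\qquad0\le\chi_1(t)\le\tfrac12 .
\]
All terms of the Neumann series are nonnegative, so $D(j)\ge2c_0$, where $c_0=(k_\omega*\beta)(0)>0$. Hence $|q_1(j)-\phi(j)|\ge c_0$ with probability at least $\frac12$ for every $j$. By the reverse Fatou lemma, some sign sequence has this property for infinitely many $j$. For that disturbance, $\Delta$ does not tend to zero.
\eproof

\section{Conclusion}
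For analytic families of control-affine plants, scaling and superposition are the only obstructions to reproducing an ideal law by linear output feedback with dynamic gains. One state beyond the input is enough. In the absence of finite escape times, a single schedule gives predefined convergence over a countable union of compact families. The construction uses nested fast oscillations and exact measurements. It gives no estimate of the gains, or of the transient before the time $T$ in \eqref{eq:fine}, and it is not offered as a hardware design. Bounding the gains for specific robots, and treating measurement noise and impacts, remain open.

\end{document}
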